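\documentclass[aps,amsmath,amssymb,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{How many likelihood queries does an online quantum learner need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how expensive quantum Bayesian updating becomes when the learner cannot return to earlier observations. We study a uniform prior on $N$ hypotheses, probed by uniformly random binary experiments whose outcomes are flipped with a known probability $\nu\le 1/3$. Each observation is a blackbox likelihood oracle that can be queried repeatedly until the learner requests the next one. For fixed $\nu>0$ and sufficiently many observations, we show that preparing the posterior state to constant average error takes $\tilde\Theta(N^{4/7})$ queries. Thus the $\Omega(\sqrt N)$ bound that Wiebe and Granade derived from Grover's problem cannot be attained online with any amount of memory, although a polynomial speedup survives. More generally, we determine the query complexity in this model, up to logarithmic factors, for every $\nu\in[0,1/3]$ and every number of observations above a constant multiple of $\log N$. The algorithm uses a repetition code whose length is in superposition. The lower bound rests on an uncertainty relation that limits the Fisher information obtainable from a given number of queries.
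\end{abstract}
\maketitle

\section{Introduction}

Bayes' rule lets a learner discard its data. Once the prior $P(x)$ has been replaced by the posterior
\begin{equation}
P(x|E)=\frac{P(E|x)P(x)}{\sum_y P(E|y)P(y)},
\end{equation}
the evidence $E$ is never needed again. Quantum speedups for inference do not share this property. They come from amplitude amplification, which runs the preparation of the current state forwards and backwards many times, and so keeps consulting all of the evidence. How much of the speedup is left if old evidence is gone?

Wiebe and Granade~\cite{WG15} studied agents that hold the state $\sum_x\sqrt{P(x)}\ket{x}$ and see the evidence only through an oracle for $P(E|x)$. Building on quantum rejection sampling~\cite{ORR13,LYC14}, they gave an update procedure, and they showed by a reduction from search that an update over $N$ hypotheses can require $\Omega(\sqrt N)$ queries. They singled out online inference as the main difficulty, because the probability that successive rejection steps all succeed decays exponentially. Their remedies, classical memory and a repetition code, preserve low-order moments of the posterior. This leaves open the cost of obtaining the posterior itself online.

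Work on search with imperfect oracles settles the two neighboring cases. If a noisy test can be run coherently and inverted, then $O(\sqrt N)$ calls suffice~\cite{HMW03}. If the noise is drawn afresh on every call, then the speedup typically disappears. Regev and Schiff proved this for a faulty Grover oracle~\cite{RS08}, and Rosmanis for other noise models~\cite{Ros23}. The closest result to ours is that of Buchholz, K\"ubler and Sch\"olkopf~\cite{BKS23}. They showed that there is no speedup for finding the best of $N$ coins, with means bounded away from $0$ and $1$, when every oracle call tosses all of the coins anew. Online inference lies between these cases: the likelihood of the present observation can be evaluated many times, while past likelihoods cannot be evaluated at all.

We find that this intermediate case has its own exponent. We consider uniformly random binary experiments with outcomes flipped at a known rate $\nu\le1/3$. For fixed $\nu>0$ and $L\ge C\log N$ observations, with $C$ an absolute constant, the number of queries needed is
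\begin{equation}
\tilde\Theta\!\left(N^{4/7}+N/L^{3/4}\right),
\end{equation}
where the tilde hides powers of $\log N$. Theorem~\ref{thm:main} also gives the dependence on $\nu$. The lower bound allows unlimited classical and quantum memory, so it covers both remedies of~\cite{WG15}. This also sets it apart from memory--sample tradeoffs such as~\cite{Sha14,LRZ23}, in which the learner has little memory but reads each sample for free.

\section{Online quantum Bayesian updating}

We first specify the inference problem and the agent's access to it. We then show that preparing the posterior is equivalent to naming the true hypothesis, and state the main theorem. Our assumptions are the following.
\begin{enumerate}
\item The true hypothesis $x^*$ is uniform on $\{1,\dots,N\}$. Experiment $t$ is an independent, uniformly random function $c_t:\{1,\dots,N\}\to\{\pm1\}$. Its outcome $E_t$ is $c_t(x^*)$, flipped independently with a known probability $\nu\in[0,1/3]$.
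\item The agent can access observation $t$ only through the oracle $\ket{x}\ket{y}\mapsto\ket{x}\ket{y\oplus P(E_t|x)}$ of~\cite{WG15}.
\end{enumerate}
Put $z_t(x)=E_tc_t(x)$ and $\gamma=1-2\nu$, so that $P(E_t|x)=(1+\gamma z_t(x))/2$. Given $x^*$, all the signs $z_t(x)$ are independent. Their mean is $\gamma$ for $x=x^*$ and $0$ otherwise. This is the distribution of Shamir's hide-and-seek problem~\cite{Sha14}. The bit $E_t$ is independent of these signs and of $x^*$, so revealing it would not help the agent.

After Hadamard gates on $y$, one call to the oracle is equivalent to one call to
\begin{equation}
O_t\ket{x}=z_t(x)\ket{x}\quad(1\le x\le N),\qquad O_t\ket{0}=\ket{0}.
\end{equation}
We use this form throughout.

\begin{definition}
An online agent works in rounds $t=1,\dots,L$. In round $t$ it may query $O_t$ and apply arbitrary oracle-independent operations to a memory of any finite size. The decision to end a round is classical, and may depend on measurement outcomes. The agent's cost is its worst-case total number of queries. It performs an online quantum Bayesian update if the trace distance between its final output and
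$$\sum_x\sqrt{P(x|E_1,\dots,E_L)}\,\ket{x}$$
is at most $1/4$ on average over $x^*$ and the observations. We write $Q(N,\nu,L)$ for the least cost of such an agent.
\end{definition}

Throughout, $N$ exceeds a sufficiently large absolute constant, and $L_1=\lceil100\ln N\rceil$.

\begin{lemma}\label{lem:conc}
After $k\ge L_1$ observations, $x^*$ is the unique most likely hypothesis with probability at least $1-1/N$. The mean trace distance between the posterior state and $\ket{x^*}$ is at most $1/N$.
\end{lemma}
\begin{proof}
For $x\neq x^*$, independence gives
$$\Ex\sqrt{P(E_t|x)/P(E_t|x^*)}=\tfrac12\left(\sqrt\nu+\sqrt{1-\nu}\right)^2\le0.98 .$$
Hence $\sum_{x\ne x^*}\prod_{t\le k}\sqrt{P(E_t|x)/P(E_t|x^*)}$ has mean at most $N(0.98)^k\le1/N$. This sum is at least $1$ if $x^*$ is not the unique maximizer. It also bounds the trace distance, which equals $\big(\sum_{x\neq x^*}P(x|E_1,\dots,E_k)\big)^{1/2}$.
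\end{proof}

For $L\ge L_1$, measuring the output of an online update therefore yields $x^*$ with probability at least $2/3$. Conversely, an agent that names $x^*$ with probability $0.9$ performs an online update by outputting its guess.

\begin{theorem}\label{thm:main}
Let $0\le\nu\le1/3$ and $L\ge2L_1$, and define
$$r(L)=\frac{N(1+\nu L)^{1/4}}{L},\qquad f=\sqrt N+\nu^{1/7}N^{4/7}+r(L).$$
There are absolute constants $c,C>0$ such that
$$c\,f/\log N\le Q(N,\nu,L)\le C\,f\log N .$$
The same bounds hold for identifying $x^*$ with probability $2/3$ in at most $L$ rounds.
\end{theorem}

The two inequalities are proved in the next two sections. For comparison, a classical agent needs $\Omega(N)$ queries merely to touch $x^*$. A quantum agent that may keep $L_1$ oracles needs only $O(\sqrt N\log N)$ queries, by Lemma~\ref{lem:conc} and maximum finding~\cite{DH96}.

Theorem~\ref{thm:main} shows that an online agent with $O(\log N)$ observations needs $\Omega(N/\log^2N)$ queries, and so has almost no speedup. Further observations are statistically redundant, but they lower the query cost. It falls to $\tilde\Theta(\sqrt N)$ without noise and to $\tilde\Theta(N^{4/7})$ at any fixed $\nu\in(0,1/3]$.

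\section{Limits on online updating}

We compare the real experiment with a \emph{null} experiment in which all the signs $z_t(x)$ are uniform. The argument has two steps. First, an agent that rarely queries $x$ holds little Fisher information about the recent bias of $z_t(x)$. Second, an agent that always holds little of this information cannot notice that $x$ is the true hypothesis.

Consider an agent of cost $Q$ that identifies $x^*$ with probability $2/3$. By permuting the labels at random, we may assume that it does so for every $x^*$. The oracles are independent and identically distributed given $x^*$, so an oracle that was never queried can stand in for the next one. We may therefore replace $L$ by $\min(L,Q)$. Since $f=O(N)$, there is nothing to prove if $Q>N$. We thus assume $L\le Q\le N$.

Fix an integer $1\le m\le L$. Divide the rounds into $n=\lceil L/m\rceil$ blocks of length $m$, adding idle rounds to reach $\bar L=nm\le2N$. Write each round as a fixed circuit in which unused queries are made on $\ket0$. The \emph{weight} of $x$ in a query is the probability, in the null experiment, that the query register holds $x$. The weights of all $x\geq1$ in all queries sum to at most $Q$. By averaging, there is an $x$ such that
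\begin{equation}\label{eq:choice}
\sum_{b=1}^n q_b\le\frac{2Q}{N},\qquad \Pr_{\rm null}[\text{the output is }x]\le\frac2N,
\end{equation}
where $q_b$ is the total weight of $x$ in block $b$. We fix this $x$.

Let $\Phi_t^\pm$ be the channel that round $t$ applies to the memory when $z_t(x)=\pm1$, averaged over uniform values of the other signs. Put
\begin{equation}
\mathcal A_t=\tfrac12(\Phi_t^++\Phi_t^-),\qquad \Delta_t=\tfrac12(\Phi_t^+-\Phi_t^-),\qquad \mathcal B_t=\mathcal A_t+\gamma\Delta_t .
\end{equation}
The average memory state evolves by $\mathcal A_t$ in the null experiment, and by $\mathcal B_t$ when $x^*=x$. Let $\rho_t(z)$ be the memory state after round $t$ given all the signs, and let $\rho_t$ be its null average. For the block consisting of rounds $t_0+1,\dots,t_0+m$, define
\begin{equation}
\sigma_t=\Ex_{\rm null}\Big[\rho_t(z)\sum_{s=t_0+1}^{t_0+m}z_s(x)\Big],\qquad t_0\le t\le t_0+m .
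\end{equation}
We leave the block implicit in this notation. Since $\rho_t(z)$ does not depend on later signs,
\begin{equation}\label{eq:sigma}
\sigma_{t_0}=0,\qquad \sigma_t=\mathcal A_t(\sigma_{t-1})+\Delta_t(\rho_{t-1}).
\end{equation}
The operator $\sigma_t$ is the derivative of the memory state with respect to a bias of $x$ within the block. The next lemma is thus a bound on quantum Fisher information. Its proof holds the oracle in superposition, as in~\cite{Amb02,Zha19}, and applies an uncertainty relation to the oracle register.

\begin{lemma}\label{lem:fisher}
Let $R=\sqrt{8m\ln N}$ and $F_b=1/N+14Rq_b$. At every time $t_0\le t\le t_0+m$ of block $b$, every Hermitian operator $D$ on the memory satisfies
$$|\tr(\sigma_tD)|^2\le F_b\,\tr(\rho_tD^2).$$
\end{lemma}
\begin{proof}
Represent each sign by the Pauli $Z$ operator of a qubit prepared in $\ket+$. A query applies $Z$ to the qubit selected by the round and the query register. This reproduces the null experiment. Let $Z_s,Y_s$ be the Pauli operators of the qubit for $z_s(x)$. Put $\mathsf Z=\sum_sZ_s$ and $\mathsf Y=\sum_sY_s$, with sums over the block. In the joint state at time $t$ we have $\langle\mathsf ZD\rangle=\tr(\sigma_tD)$ and $\langle D^2\rangle=\tr(\rho_tD^2)$.

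Let $h$ be the odd function whose derivative is $1$ for $|y|\le R$, is $2-|y|/R$ for $R\le|y|\le2R$, and is $0$ beyond. Then $|h|\le3R/2$, $0\le h'\le1$, and $h'$ is $(1/R)$-Lipschitz. Define
\begin{equation}
A=\mathsf Z-ih(\mathsf Y),\qquad M=A^\dagger A=\mathsf Z^2+h(\mathsf Y)^2-i[\mathsf Z,h(\mathsf Y)].
\end{equation}
Since $D$ commutes with $A$,
$$0\le(A-D)^\dagger(A-D)=M-2\mathsf ZD+D^2 .$$
Applying this to all real multiples of $D$ gives $\langle\mathsf ZD\rangle^2\le\langle M\rangle\langle D^2\rangle$. It remains to show that $\langle M\rangle\le F_b$.

We have $(Z-iY)\ket+=0$, so initially $\langle M\rangle=\langle(\mathsf Y-h(\mathsf Y))^2\rangle$. In the initial state the $Y_s$ are independent uniform signs. Hoeffding's inequality then gives $\langle M\rangle\le2m^2e^{-R^2/2m}\le1/N$.

Operations on the memory do not change $\langle M\rangle$, and neither do queries outside the block. A query in round $s$ of the block replaces $M$, in the Heisenberg picture, by
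$$M+\ket x\bra x\otimes(Z_sMZ_s-M).$$
It therefore suffices to prove $\|Z_sMZ_s-M\|\le14R$.

Conjugation by $Z_s$ fixes $\mathsf Z$ and flips the sign of $Y_s$. It changes $h(\mathsf Y)^2$ by at most $6R$ in norm. For the commutator term, put $\mathsf Y'=\mathsf Y-Y_s$ and $u(y)=h(y+1)-h(y-1)$. Then $h(\mathsf Y)-Z_sh(\mathsf Y)Z_s=Y_su(\mathsf Y')$. Up to a phase, the change in the commutator term is
$$[\mathsf Z,Y_su(\mathsf Y')]=[Z_s,Y_s]\,u(\mathsf Y')+Y_s\sum_{j\ne s}[Z_j,u(\mathsf Y')].$$
The first term has norm at most $4$, because $|u|\le2$. The function $u$ is $(2/R)$-Lipschitz, so
$$\|[Z_j,u(\mathsf Y')]\|=\|u(\mathsf Y'-2Y_j)-u(\mathsf Y')\|\le4/R.$$
The total change is at most $6R+4+4m/R\le14R$.
\end{proof}

From~\eqref{eq:choice} and $n\le Q$ we obtain
\begin{equation}\label{eq:F}
F:=\sum_bF_b\le29RQ/N .
\end{equation}

For the second step we evolve observables backwards under the channels $\mathcal B_t$. A star denotes the adjoint of a map.

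\begin{definition}
A sequence of operators $W=(W_0,\dots,W_{\bar L})$ on the memory is admissible if $0\le W_t\le I$ and
$$G_t:=W_{t-1}-\mathcal B_t^*(W_t)\ge0$$
for all $t$. For such a sequence we put $D_t=\Delta_t^*(W_t)$. We let $\beta$ be the supremum of $\sum_t\tr(\rho_{t-1}G_t)$ over all admissible sequences.
\end{definition}

Since $G_t\le I$, the number $\beta$ is finite. The sequence $(I,0,\dots,0)$ shows that $\beta\ge1$.

Noise enters through the following lemma. When $\nu>0$, both values of $z_t(x)$ occur even if $x$ is true. Sensitivity to these signs then produces variance, and a bounded observable can only accumulate a limited amount of it.

\begin{lemma}\label{lem:square}
Let $\nu>0$, $\ell=\lfloor\log_2(2N+1)\rfloor+1$ and $\kappa=\ell^2/(4\nu(1-\nu))$. Every admissible sequence satisfies
$$\sum_t\tr(\rho_{t-1}D_t^2)\le\kappa\beta .$$
\end{lemma}
The proof is in Appendix~\ref{app:square}. We now combine the two lemmas.

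\begin{theorem}\label{thm:lower}
An online agent of cost $Q$ that identifies $x^*$ with probability $2/3$ in $L\le Q\le N$ rounds has $Q=\Omega(r(L)/\log N)$.
\end{theorem}
\begin{proof}
For admissible $W$, put $J(W)=\sum_t\tr(\rho_{t-1}D_t)$. By definition,
\begin{equation}\label{eq:back}
\mathcal A_t^*(W_t)=W_{t-1}-G_t-\gamma D_t .
\end{equation}
Taking the trace against $\rho_{t-1}$ and summing over $t$ gives
\begin{equation}\label{eq:telescope}
\sum_t\tr(\rho_{t-1}G_t)+\gamma J(W)=\tr(\rho_0W_0)-\tr(\rho_{\bar L}W_{\bar L}).
\end{equation}
Let $W^{\rm out}_{\bar L}$ be the POVM element for the output $x$, and let $W^{\rm out}_{t-1}=\mathcal B_t^*(W^{\rm out}_t)$. This sequence is admissible, with $G_t=0$. By~\eqref{eq:choice} and~\eqref{eq:telescope},
\begin{equation}\label{eq:success}
J(W^{\rm out})\ge2/3-2/N>1/3 .
\end{equation}

Next we bound $J(W)$ for every admissible $W$. Within a block, \eqref{eq:sigma} and~\eqref{eq:back} give
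$$\tr(\sigma_tW_t)=\tr(\sigma_{t-1}W_{t-1})-\tr\big(\sigma_{t-1}(G_t+\gamma D_t)\big)+\tr(\rho_{t-1}D_t).$$
Summing over the block,
\begin{equation}\label{eq:block}
\sum_{t=t_0+1}^{t_0+m}\tr(\rho_{t-1}D_t)=\tr(\sigma_{t_0+m}W_{t_0+m})+\sum_{t=t_0+1}^{t_0+m}\tr\big(\sigma_{t-1}(G_t+\gamma D_t)\big).
\end{equation}

First take $m=1$. The last sum in~\eqref{eq:block} vanishes, so Lemma~\ref{lem:fisher} gives $|J(W)|\le\sum_b\sqrt{F_b}\le\sqrt{LF}$. Together with~\eqref{eq:F} and~\eqref{eq:success}, this yields
\begin{equation}\label{eq:easy}
Q=\Omega\!\left(\frac{N}{L\sqrt{\log N}}\right)
\end{equation}
for every $\nu$. This proves the theorem for $\nu=0$.

Now let $\nu>0$ and let $m$ be arbitrary. Apply Lemma~\ref{lem:fisher} to each term on the right of~\eqref{eq:block}, sum over the blocks, and use the Cauchy--Schwarz inequality:
$$|J(W)|\le\sqrt{nF}+\sqrt{mF}\left[\Big(\sum_t\tr(\rho_{t-1}G_t^2)\Big)^{1/2}+\Big(\sum_t\tr(\rho_{t-1}D_t^2)\Big)^{1/2}\right].$$
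The first sum is at most $\beta$ because $G_t^2\le G_t$. The second is at most $\kappa\beta$ by Lemma~\ref{lem:square}. Since $\beta,\kappa\ge1$,
$$|J(W)|\le\delta\beta,\qquad \delta:=\sqrt F\left(\sqrt n+2\sqrt{m\kappa}\right).$$
Inserting this in~\eqref{eq:telescope} and taking the supremum over $W$ gives $\beta\le1+\delta\beta$. If $\delta\le1/4$, then $\beta\le4/3$ and $|J(W)|\le1/3$ for every $W$, contradicting~\eqref{eq:success}. Hence $\delta>1/4$.

If $L\ge\kappa$, choose $m=\lceil\sqrt{L/\kappa}\,\rceil$. Both $n$ and $m\kappa$ are then at most $2\sqrt{L\kappa}$, so $F\sqrt{L\kappa}=\Omega(1)$. By~\eqref{eq:F},
\begin{equation}\label{eq:hard}
Q=\Omega\!\left(\frac{N}{L^{3/4}\kappa^{1/4}\sqrt{\log N}}\right)=\Omega\!\left(\frac{\nu^{1/4}N}{L^{3/4}\log N}\right).
\end{equation}
If $L<\kappa$, then~\eqref{eq:hard} follows from~\eqref{eq:easy}. The bounds~\eqref{eq:easy} and~\eqref{eq:hard} together prove the theorem.
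\end{proof}

For a general agent we apply Theorem~\ref{thm:lower} with $\min(L,Q)$ rounds. The function $r$ is decreasing, so both $Q=\Omega(r(L)/\log N)$ and $Q=\Omega(r(Q)/\log N)$ hold. The latter gives $Q^2=\Omega(N/\log N)$ and $Q^{7/4}=\Omega(\nu^{1/4}N/\log N)$. This proves the lower bound of Theorem~\ref{thm:main}.

\section{Online updating using a repetition code of indefinite length}

The repetition code of~\cite{WG15} stores a fixed number of copies of a state. We instead store an unnormalized vector $\ket\psi$ as
\begin{equation}
e^{-\langle\psi|\psi\rangle/2}\bigoplus_{k\ge0}\frac{\ket\psi^{\otimes k}}{\sqrt{k!}} .
\end{equation}
This is a product of bosonic coherent states, one for each coordinate of $\psi$. The number of copies, or particles, is Poisson with mean $\langle\psi|\psi\rangle$. A displacement adds a vector to $\psi$, and erasing some coordinates leaves the others undisturbed. Neither operation needs postselection.

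We add a small amplitude to every hypothesis in every round, and use the data to remove the amplitude of the false ones. The removal uses small data-controlled rotations whose drift cancels at one particular bias, an idea from the coin-testing automaton of Aaronson and Drucker~\cite{AD11}. Unstructured search with bosonic modes is also studied in~\cite{Wan26}.

Give each hypothesis two modes, with annihilation operators $a_x$ and $b_x$. For an integer $T$ with $L_1\le T\le N$, set
\begin{equation}
m=\big\lceil C_1\sqrt{1+\nu T}\,\big\rceil,\qquad\theta=\frac{\pi}{2m},\qquad\eta=\frac4T,\qquad K=\left\lceil C_2\Big(\frac{Nm}{T^2}+\ln N\Big)\right\rceil ,
\end{equation}
where $C_1$ and $C_2$ are large absolute constants. Let $g_t(x)=z_t(x)/\gamma$, so that $|g_t(x)|\le3$. Starting from the vacuum, the ideal algorithm does the following in rounds $t=1,\dots,T$.
\begin{enumerate}
\item Apply the rotation $\exp\big(\theta\sum_x(1-g_t(x))(b_x^\dagger a_x-a_x^\dagger b_x)\big)$.
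\item Apply the displacement $\exp\big(\eta\sum_xg_t(x)(a_x^\dagger-a_x)\big)$.
\item If $m$ divides $t$, reset all the $b$ modes to the vacuum.
\end{enumerate}
Given the data, the state is always a product of coherent states with real amplitudes. Write the amplitudes of $a_x$ and $b_x$ as the real and imaginary parts of a complex number $v(x)$. Steps 1 and 2 act as
\begin{equation}\label{eq:rec}
v(x)\mapsto e^{i\theta(1-g_t(x))}v(x)+\eta g_t(x),
\end{equation}
and step 3 replaces $v(x)$ by its real part.

\begin{lemma}\label{lem:amp}
With probability at least $1-1/N$ over the data, $\sum_x|v(x)|^2\le K/4$ after every step. With probability at least $15/16$, the final amplitude satisfies $|v(x^*)|\ge2$.
\end{lemma}
\begin{proof}
Let $x\ne x^*$. Then $\Ex g_t=0$, and $g_t$ is independent of the current amplitude. By induction $\Ex v=0$ at all times. It follows that~\eqref{eq:rec} increases $\Ex|v|^2$ by $\eta^2\Ex g_t^2\le9\eta^2$.

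Consider the $m$ rounds between two resets, starting from a real amplitude $\alpha$. They produce $e^{i\Theta}\alpha+w$, where $\Theta=\pi/2-\theta\sum_tg_t$ and $w$ is the amplitude that they would produce from $0$. The pair $(\Theta,w)$ is independent of $\alpha$. We have $\Ex|w|^2\le9m\eta^2$, and $\Ex\cos^2\Theta\le9m\theta^2\le1/2$ for $C_1\ge45$. Since $\Ex\alpha=0$, the amplitude $\alpha'=\alpha\cos\Theta+\operatorname{Re}w$ after the reset obeys
$$\Ex\alpha'^2\le\tfrac12\Ex\alpha^2+9m\eta^2 .$$
Hence $\Ex\alpha^2\le18m\eta^2$ after every reset, and $\Ex|v|^2\le27m\eta^2$ at all times.

Every hypothesis, including $x^*$, has $|v(x)|\le3\eta T=12$. Given $x^*$, the quantity $\sum_x|v(x)|^2$ is therefore a sum of independent variables in $[0,144]$, with mean at most $432Nm/T^2+144$. For large $C_2$, the Chernoff bound shows that it exceeds $K/4$ with probability at most $2^{-K/576}\le N^{-3}$. A union bound over the steps proves the first claim.

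For $x^*$ we have $\Ex g_t=1$, and the variance of $g_t$ is $V=\gamma^{-2}-1\le\min(8,36\nu)$. Let $d_t=v(x^*)-\eta t$ after round $t$, and let $\omega_t=e^{i\theta(1-g_t)}$. Steps 1 and 2 send $d_{t-1}$ to $\omega_t(d_{t-1}+\xi_t)$, where
$$\xi_t=(1-\bar\omega_t)\,\eta(t-1)+\eta\,\bar\omega_t(g_t-1).$$
Step 3 cannot increase the modulus of this error, because $\eta t$ is real. The variable $\xi_t$ is independent of $d_{t-1}$. The inequalities $|e^{iy}-1|\le|y|$ and $|e^{iy}-1-iy|\le y^2/2$ give
$$|\Ex\xi_t|\le\mu:=2\theta^2V+4\theta V/T,\qquad \Ex|\xi_t|^2\le s^2:=16V(\theta+1/T)^2 .$$
Let $d^2=\max_t\Ex|d_t|^2$. Then $\Ex|d_t|^2\le\Ex|d_{t-1}|^2+2\mu d+s^2$, and so $d^2\le2T\mu d+Ts^2$. Therefore
$$d\le2T\mu+s\sqrt T=4T\theta^2V+8\theta V+4\sqrt{T\theta^2V}+4\sqrt{V/T}.$$
Here $T\theta^2V\le9\pi^2/C_1^2$, $\theta V\le4\pi/C_1$ and $V/T\le8/L_1$. Thus $d\le1/2$ for large $C_1$ and $N$. Since $\eta T=4$, Markov's inequality gives $\Pr[|v(x^*)|<2]\le d^2/4\le1/16$.
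\end{proof}

Querying the likelihood once for each particle would cost $K$ queries per round. The next lemma shows that far fewer can suffice. It uses the following result~\cite{LC19,GSLW19}. If a Hermitian operator $H/\alpha$ is a block of a unitary $U$, then $e^{-iH}$ can be implemented within error $\epsilon$ using $O(\alpha+\log(1/\epsilon))$ controlled applications of $U$ and $U^\dagger$.

\begin{lemma}\label{lem:impl}
Steps 1--3 can be carried out with $O(\theta K+\eta\sqrt{NK}+\log N)$ queries to $O_t$ per round. For all data satisfying the first event of Lemma~\ref{lem:amp}, the final state is within trace distance $O(1/N)$ of the ideal state.
\end{lemma}
\begin{proof}
We work in the space $\mathcal F_K$ of states with at most $K$ particles, and compress both generators to this space. Define maps from $\mathcal F_K$ to $\mathbb C^N\otimes\mathcal F_K$ by
$$V_a=\sum_x\ket x\otimes a_x,\qquad V_b=\sum_x\ket x\otimes b_x,\qquad V_0=\sum_x\ket x\otimes I .$$
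The operators $V_a^\dagger V_a$ and $V_b^\dagger V_b$ count particles, so $\|V_a\|,\|V_b\|\le\sqrt K$. Also $\|V_0\|=\sqrt N$. After division by these bounds, each map is a contraction, and hence a block of an oracle-independent unitary. On $\mathcal F_K$,
$$\sum_xz_t(x)\,b_x^\dagger a_x=V_b^\dagger(O_t\otimes I)V_a,\qquad\sum_xz_t(x)\,a_x=V_0^\dagger(O_t\otimes I)V_a .$$
The compressed generators are linear combinations of these operators, of $V_b^\dagger V_a$, and of their adjoints. They are therefore blocks of unitaries that use $O(1)$ queries, with $\alpha=O(\theta K)$ for step 1 and $\alpha=O(\eta\sqrt{NK})$ for step 2. We simulate each within error $N^{-2}$. Step 3 preserves $\mathcal F_K$ and uses no queries.

Appendix~\ref{app:trunc} shows that the compression contributes an error $O(N^{-2})$ per step. There are at most $3N$ steps, so the total error is $O(1/N)$.
\end{proof}

\begin{theorem}\label{thm:upper}
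For $L_1\le T\le N$, an online agent identifies $x^*$ with probability at least $0.9$ using $T+L_1$ observations and $O((T+r(T))\log N)$ queries.
\end{theorem}
\begin{proof}
Run the $T$ rounds and measure the occupation of every mode. This gives a list of at most $K$ hypotheses. In the ideal state, the list omits $x^*$ with probability $e^{-|v(x^*)|^2}$. Evaluate the likelihood of each listed hypothesis on $L_1$ further observations, and output the most likely one. By Lemmas~\ref{lem:conc}, \ref{lem:amp} and~\ref{lem:impl}, the failure probability is at most $1/16+e^{-4}+O(1/N)<0.1$.

The number of queries is $O(T\theta K+T\eta\sqrt{NK}+T\log N+K\log N)$. Since $r(T)=\Theta(N\sqrt m/T)$,
$$T\theta K=O(N/T+T\log N),\qquad T\eta\sqrt{NK}=O\big(r(T)+\sqrt{N\log N}\big),\qquad K=O(r(T)+T).$$
The claim follows from $N/T\le r(T)$ and $\sqrt N\le T+N/T$.
\end{proof}

To finish the proof of Theorem~\ref{thm:main}, let $L_0=\lceil\sqrt N+\nu^{1/7}N^{4/7}\rceil$ and take $T=\min(\lfloor L/2\rfloor,L_0)$. Then $L_1\le T\le N$ and $T+L_1\le L$. Moreover $r(\lfloor L/2\rfloor)\le3r(L)$, and
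$$r(L_0)\le N/L_0+\nu^{1/4}N/L_0^{3/4}\le L_0 .$$
Hence $T+r(T)=O(f)$, which gives the upper bound.

The parameters explain the exponent at fixed $\nu>0$. The true amplitude must survive $T$ noisy rotations, which limits their angle to about $T^{-1/2}$. False amplitudes then last about $\sqrt T$ rounds, so the code holds $K\approx N/T^{3/2}$ particles. Adding amplitude coherently in their presence costs about $\sqrt{NK}\approx N/T^{3/4}$ queries in total. Each round also costs at least one query, and the two costs balance at $T\approx N^{4/7}$. At this point the code fits in $\tilde O(N^{1/7})$ qubits, since $\dim\mathcal F_K\le(2N+1)^K$.

\section{Conclusion}

For random binary experiments with known noise rate at most $1/3$, we have determined the query complexity of online quantum Bayesian updating up to logarithmic factors. The search bound of~\cite{WG15} gives the correct exponent when the data are noiseless and plentiful. At any fixed positive noise rate the best exponent is $4/7$, and with only logarithmically many observations it is $1$. No classical cache or quantum code can improve these exponents. The suggestion in~\cite{WG15} that redundancy helps a quantum agent learn is nevertheless borne out, since a variant of the repetition code attains them.

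Our results count queries rather than gates, and they concern one family of likelihoods. The algorithm relies on every false hypothesis agreeing with the data exactly half of the time. It would be interesting to know the query complexity when these rates are unequal and unknown, or when the agent may keep a few past oracles.

\appendix

\section{Sensitivity of Admissible Sequences}\label{app:square}

Here we prove Lemma~\ref{lem:square}. The logarithmic factor comes from the dyadic argument behind the Rademacher--Menshov inequality.

\begin{proof}
Define $W'_{\bar L}=0$ and $W'_{t-1}=\mathcal B_t^*(W'_t)+D_t^2/\kappa$. We will show that $W'_t\le I$ for all $t$. Then $W'$ is admissible with $G'_t=D_t^2/\kappa$, and the lemma follows from the definition of $\beta$.

Let $W_\pm=(\Phi_t^\pm)^*(W_t)$, so that $W_+-W_-=2D_t$. We have $\mathcal B_t=(1-\nu)\Phi_t^++\nu\Phi_t^-$. The Kadison--Schwarz inequality $(\Phi_t^\pm)^*(W_t^2)\ge W_\pm^2$ therefore gives
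\begin{equation}\label{eq:KS}
\Gamma_t:=\mathcal B_t^*(W_t^2)-\big(\mathcal B_t^*(W_t)\big)^2\ge\nu(1-\nu)(W_+-W_-)^2=4\nu(1-\nu)D_t^2 .
\end{equation}

Dilate each $\mathcal B_t$ to an isometry with a fresh environment. Let $\mathcal H_t$ be the space of the memory and the first $t$ environments. The isometries give inclusions $\mathcal H_0\subseteq\dots\subseteq\mathcal H_{\bar L}$. Let $P_t$ project onto $\mathcal H_t$, and put $\Pi_0=P_0$ and $\Pi_t=P_t-P_{t-1}$. For an operator $X$ on the memory, let $X^{[t]}$ act as $X\otimes I$ on $\mathcal H_t$ and as $0$ on its complement. Then
$$P_{t-1}X^{[t]}P_{t-1}=\big(\mathcal B_t^*(X)\big)^{[t-1]} .$$

Put $w_t=W_t^{[t]}$. Put $\hat G_s=G_s^{[s-1]}$ for $1\le s\le\bar L$ and $\hat G_{\bar L+1}=w_{\bar L}$. Each $\hat G_s$ is positive and supported on $\mathcal H_{s-1}$. Let $S_t=\sum_{s>t}\hat G_s$. Downward induction on $w_{t-1}=\hat G_t+P_{t-1}w_tP_{t-1}$ gives
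\begin{equation}\label{eq:potential}
P_tS_tP_t=w_t\le I .
\end{equation}

We first show that $\|S_0\|\le\ell^2$. Fix a vector $v$. For each dyadic interval $\mathcal I\subseteq\{0,\dots,\bar L\}$, let $v_{\mathcal I}=\sum_{t\in\mathcal I}\Pi_tv$. The set $\{0,\dots,s-1\}$ is a disjoint union of at most $\ell$ dyadic intervals, each with $\max\mathcal I<s$. By the Cauchy--Schwarz inequality and~\eqref{eq:potential},
$$\langle v,S_0v\rangle=\sum_s\|\hat G_s^{1/2}P_{s-1}v\|^2\le\ell\sum_{\mathcal I}\langle v_{\mathcal I},S_{\max\mathcal I}\,v_{\mathcal I}\rangle\le\ell\sum_{\mathcal I}\|v_{\mathcal I}\|^2\le\ell^2\|v\|^2 .$$
The last step holds because there are at most $\ell$ lengths, and dyadic intervals of equal length are disjoint.

Next, $\Gamma_t^{[t-1]}=P_{t-1}w_t\Pi_tw_tP_{t-1}$. For $j<t$ we have $\Pi_tw_tP_j=\Pi_tS_tP_j=\Pi_tS_jP_j$, because $\Pi_t\hat G_s=0$ whenever $s\le t$. Since $0\le S_j\le S_0$,
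$$\sum_{t>j}P_j\Gamma_t^{[t-1]}P_j=\sum_{t>j}P_jS_j\Pi_tS_jP_j\le P_jS_j^2P_j\le\ell^2P_jS_jP_j\le\ell^2I .$$
Unrolling the definition of $W'$ and using~\eqref{eq:KS} now gives
$$(W'_j)^{[j]}=\frac1\kappa\sum_{t>j}P_j(D_t^2)^{[t-1]}P_j\le\frac{\ell^2}{4\nu(1-\nu)\kappa}\,I=I ,$$
as required.
\end{proof}

\section{Truncation Errors}\label{app:trunc}

Fix data for which the first event of Lemma~\ref{lem:amp} holds, and let $\Pi$ project onto $\mathcal F_K$. A Poisson variable $k$ with mean at most $K/4$ has $\Ex\,2^k\le e^{K/4}$. Every coherent state $\Psi$ with mean particle number at most $K/4$ therefore satisfies
\begin{equation}\label{eq:tail}
\|(1-\Pi)\Psi\|^2\le2^{-K}e^{K/4}\le e^{-K/3}.
\end{equation}

Suppose that an ideal step takes $\Psi$ to $\Psi'$. We show that the compressed step takes the normalization of $\Pi\Psi$ to within $O(N^{-2})$ of the normalization of $\Pi\Psi'$. Channels contract the trace distance, so these errors add over the steps.

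The rotation commutes with $\Pi$ and causes no error. The reset is the restriction to $\mathcal F_K$ of a channel on the full space, so by~\eqref{eq:tail} its error is $O(e^{-K/6})$.

For the displacement, let $X=\eta\sum_xg_t(x)(a_x^\dagger-a_x)$ and $\Psi(\tau)=e^{\tau X}\Psi$ for $0\le\tau\le1$. The mean particle number is convex in $\tau$, so~\eqref{eq:tail} holds along the whole path. We have
$$\frac{d}{d\tau}\Pi\Psi(\tau)=(\Pi X\Pi)\,\Pi\Psi(\tau)+\Pi X(1-\Pi)\Psi(\tau).$$
Only annihilation from the sector with $K+1$ particles contributes to $\Pi X(1-\Pi)$, so this operator has norm at most $3\eta\sqrt{N(K+1)}$. Since $\Pi X\Pi$ is anti-Hermitian, integration gives
$$\big\|e^{\Pi X\Pi}\,\Pi\Psi-\Pi\Psi'\big\|\le3\eta\sqrt{N(K+1)}\;e^{-K/6}.$$
Because $K\ge C_2\ln N$, all of these errors, and the effect of normalization, are $O(N^{-2})$ for large $C_2$.

\begin{thebibliography}{99}
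\bibitem{WG15} N. Wiebe and C. Granade, \emph{Can small quantum systems learn?}, arXiv:1512.03145 (2015).
\bibitem{ORR13} M. Ozols, M. Roetteler and J. Roland, \emph{Quantum rejection sampling}, ACM Trans. Comput. Theory \textbf{5}, 11 (2013).
\bibitem{LYC14} G. H. Low, T. J. Yoder and I. L. Chuang, \emph{Quantum inference on Bayesian networks}, Phys. Rev. A \textbf{89}, 062315 (2014).
\bibitem{HMW03} P. H{\o}yer, M. Mosca and R. de Wolf, \emph{Quantum search on bounded-error inputs}, ICALP (2003).
\bibitem{RS08} O. Regev and L. Schiff, \emph{Impossibility of a quantum speed-up with a faulty oracle}, ICALP (2008).
\bibitem{Ros23} A. Rosmanis, \emph{Quantum search with noisy oracle}, arXiv:2309.14944 (2023).
\bibitem{BKS23} S. Buchholz, J. M. K\"ubler and B. Sch\"olkopf, \emph{Multi-armed bandits and quantum channel oracles}, arXiv:2301.08544 (2023).
\bibitem{Sha14} O. Shamir, \emph{Fundamental limits of online and distributed algorithms for statistical learning and estimation}, NIPS (2014); arXiv:1311.3494.
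\bibitem{LRZ23} Q. Liu, R. Raz and W. Zhan, \emph{Memory-sample lower bounds for learning with classical-quantum hybrid memory}, STOC (2023); arXiv:2303.00209.
\bibitem{DH96} C. D\"urr and P. H{\o}yer, \emph{A quantum algorithm for finding the minimum}, arXiv:quant-ph/9607014 (1996).
\bibitem{Amb02} A. Ambainis, \emph{Quantum lower bounds by quantum arguments}, J. Comput. Syst. Sci. \textbf{64}, 750 (2002).
\bibitem{Zha19} M. Zhandry, \emph{How to record quantum queries, and applications to quantum indifferentiability}, CRYPTO (2019).
\bibitem{AD11} S. Aaronson and A. Drucker, \emph{Advice coins for classical and quantum computation}, ICALP (2011).
\bibitem{Wan26} Y.-X. Wang, E. Abbasgholinejad, S. Sarkar, S. Austin, A. M. Childs, A. V. Gorshkov and M. Hafezi, \emph{Bosonic unstructured search: quantum enhancement without entanglement}, arXiv:2610.17163 (2026).
\bibitem{LC19} G. H. Low and I. L. Chuang, \emph{Hamiltonian simulation by qubitization}, Quantum \textbf{3}, 163 (2019).
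\bibitem{GSLW19} A. Gily\'en, Y. Su, G. H. Low and N. Wiebe, \emph{Quantum singular value transformation and beyond}, STOC (2019); arXiv:1806.01838.
\end{thebibliography}

\end{document}
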